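\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\plim}{\stackrel{\mathbb{P}}{\to}}
\numberwithin{equation}{section}

\begin{document}

\title{Efficient Tests for Drift in Transaction-Level Asset Price Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pure-jump price models with drift, the centered log price converges, at an
unknown rate, to a self-similar process of unknown law. Cao, Hurvich and Soulier
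gave a subsampling test for the growth rate that is correctly sized and
consistent. We strengthen their theorem from consistency to efficiency. Adding a
least squares correction to their ratio statistic gives tests indexed by an
integer $m$. Each is asymptotically correctly sized and consistent, and as $m$
grows their local power converges to the Neyman--Pearson bound of an observer who
knows the rate and the limit law. We assume stationary returns and a limit with
ergodic increments; weak dependence may be assumed instead of ergodicity.
Continuity of the limiting distribution is proved rather than assumed. No regular
test exceeds the bound, and no single valid test attains it in every model, so the
limit in $m$ cannot be removed. The bound is explicit for Brownian and fractional
Brownian limits. For infinite-variance stable L\'evy limits it equals one at every
local alternative.
\end{abstract}

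\section{Introduction}

A price recorded trade by trade moves only when a trade takes place, so its
long-run growth has to be carried by the trades themselves. \citet{chs}, hereafter
CHS, worked out the statistical consequences. When the shocks attached to
transactions have a nonzero mean, fluctuations in the number of transactions enter
the log price. Long memory or heavy tails in the durations then slow the
convergence of the average return to the growth rate $\mu^*$, and the usual
$t$-test fails.

CHS proposed a ratio statistic with critical values obtained by subsampling. Their
main result, Theorem 4.1, assumes stationary $\theta$-weakly dependent returns, a
block size suited to the rate of dependence, and a continuous limiting
distribution. It concludes that the test has the correct asymptotic size and
detects fixed alternatives. It leaves open what can be achieved when the distance
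from the null is of the order of the estimation error. This matters for an equity
premium, and their simulations show a substantial loss of power relative to the
$t$-test in cases where that test is valid.

Subsampling for time series was developed by \citet{pr}, and under long memory by
\citet{hjl} and \citet{jmp}, among others. The closest successor to CHS is
\citet{btz}, who handle long memory and heavy tails with one self-normalized
statistic, for Gaussian subordinated or strongly mixing series. \citet{bw} and
\citet{bt} relax the restrictions on the block size. Recent extensions cover
forecast comparison \citep{fmp} and sequential stopping \citep{bgy}. These papers
calibrate a statistic chosen in advance. Work on efficiency has used more
information about the model: see \citet{adenstedt} and \citet{nvv} for long
memory, and \citet{peng}, who improves on the sample mean for independent
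heavy-tailed data under second-order tail conditions. \citet{muller} showed that
the best test in a specified limiting problem is efficient among tests that are
valid whenever the weak convergence holds. We know of no earlier procedure that
approaches this bound when both the rate and the limit law are unknown.

We construct such a procedure. Besides supplying critical values, the blocks are
used to estimate the likelihood ratio of the limiting problem. To do so we regress
a label on the shape of a block, with label $0$ for a centered block and label $1$
for the same block after a drift has been added. Theorem~\ref{thm:main} shows that
the resulting tests keep the conclusions of CHS and come arbitrarily close to the
best possible local power. Theorems~\ref{thm:bound} and~\ref{thm:impossible} show
that this cannot be improved. A key step is Theorem~\ref{thm:surface}: the finite
dimensional distributions of the limit give no mass to smooth hypersurfaces. It
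controls the fitted statistics, and it removes the continuity hypothesis of CHS.

The plan of estimating an optimal procedure from the data is that of adaptive
inference \citep{bickel}. The quadratic criterion for a likelihood ratio is the one
used in relative density-ratio estimation by \citet{yamada}. Our upper bound on
power adapts the change of measure argument of \citet{muller}.

Section~\ref{sec:model} states the assumptions. Section~\ref{sec:inference} treats
the ratio statistic and the power envelope, and Section~\ref{sec:sub} contains the
tests and the main theorem. The envelope is computed for the models of CHS in
Section~\ref{sec:examples}. Section~\ref{sec:discussion} compares long memory with
heavy tails, and Section~\ref{sec:proofs} gives the proofs.

\section{The Model for Log Price}
\label{sec:model}

In the model of CHS the log price is
\[
 y(t)=\sum_{i=1}^2\sum_{k=1}^{N_i(t)}(\mu_i+e_{i,k}+\eta_{i,k}),
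\]
where $N_1,N_2$ are independent point processes, the $e_{i,k}$ are centered
efficient shocks and the $\eta_{i,k}$ are asymptotically negligible microstructure
shocks. They assume that $n^{-\gamma}\{N_i(nt)-\lambda_int\}$ converges to a process
$A_i$, with $1/2\le\gamma<1$. Put $\mu^*=\lambda_1\mu_1+\lambda_2\mu_2$. By their
Proposition 2.1, the finite dimensional distributions of
$n^{-\gamma}\{y(nt)-\mu^*nt\}$ converge to those of $\mu_1A_1+\mu_2A_2$, plus an
independent Brownian motion if $\gamma=1/2$. We need only a convergence of this
kind for the returns $r_k=y(k)-y(k-1)$.

\begin{assumption}\label{as:limit}
The sequence $\{r_k\}$ is strictly stationary. There are $\mu^*\in\R$ and a
positive sequence $a_n$, regularly varying with index $\gamma\in(0,1)$, such that
the finite dimensional distributions of
\[
 X_n(t)=a_n^{-1}\sum_{k=1}^{[nt]}(r_k-\mu^*),\qquad t\ge0,
\]
converge to those of a process $A$ satisfying
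\begin{equation}\label{eq:nonzero}
 \pr(A(j)=0\text{ for all integers }j\ge1)=0 .
\end{equation}
\end{assumption}

The limit is then $\gamma$-self-similar with stationary increments and $A(0)=0$
\citep{lamperti}. Condition \eqref{eq:nonzero} is implicit in CHS, since otherwise
their limiting ratio is undefined. No moments are assumed.

Let $\T=\mathbb Q\cap(0,1]$. The second assumption involves the block size $b=b_n$.

\begin{assumption}\label{as:block}
We have $b\to\infty$ and $b/n\to0$, and at least one of the following holds.
\begin{enumerate}[(a)]
\item $A$ has ergodic increments, that is, the stationary sequence
 $\big(\{A(i+u)-A(i)\}_{u\in\T}\big)_{i\ge0}$ is ergodic.
\item $\{r_k\}$ is $\theta$-weakly dependent in the sense of \eqref{eq:theta}, and
 $(b/a_b)\,\theta_{[\epsilon n]}\to0$ for every $\epsilon>0$.
\end{enumerate}
\end{assumption}

Case (a) concerns only the limit, and holds for every limit in the examples of
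CHS. Case (b) accommodates the hypotheses of their theorem, in which $a_n=n^\gamma$,
$\gamma\ge1/2$ and $\theta_h=O(h^{-a}\ell(h))$ with $\ell$ slowly varying. It is
then enough that $b^{1-\gamma}n^{-a}\ell(n)\to0$. All the block sizes they allow
satisfy this, except that for $a=\gamma=1/2$ we ask that $b\,\ell(n)^2/n\to0$.

To fix the unit of $a_n$, define the scale of a distribution $F$ on $\R$ by
\[
 s(F)=\inf\Big\{s>0:\int e^{-z^2/(2s^2)}F(\rmd z)\ge2^{-1/2}\Big\}.
\]
This is positively homogeneous, and is the standard deviation if $F$ is a centered
normal law. If $F(\{0\})=0$, the integral increases strictly from $0$ to $1$ with
$s$, so $s(\cdot)$ is positive and weakly continuous at $F$.
Theorem~\ref{thm:surface} gives $\pr(A(1)=0)=0$. We may therefore multiply $a_n$ by
a constant so that $A(1)$ has scale $1$, and we do so throughout.

\section{Statistical inference for the trend}
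\label{sec:inference}

We test $H_0:\mu^*=\mu_0^*$ at level $\alpha\in(0,1)$. Let $\cX=\R^\T$, with the
product topology, and let $\iota(u)=u$. The \emph{path} of a vector
$(\rho_1,\dots,\rho_l)$ is the element $u\mapsto\sum_{k\le[lu]}\rho_k$ of $\cX$.
Write $x_n$ for the path of $(r_k-\mu_0^*)_{k\le n}$ and $\bar r_n$ for the average
return.

\subsection{The ratio statistic}

For even $n$ the statistic of CHS is $R(x_n)$, where
\[
 R(x)=\frac{x(1)}{|x(1)-2x(1/2)|}.
\]
We set $0/0=0$, and $z/0=\pm\infty$ according to the sign of $z\ne0$.

\begin{theorem}\label{thm:surface}
Let $A$ be $\gamma$-self-similar with stationary increments, $0<\gamma<1$, and let
\eqref{eq:nonzero} hold. Let $0<t_1<\dots<t_k$ and $V=(A(t_1),\dots,A(t_k))$. For
every $C^1$ function $F$ on an open set $O\subset\R^k$,
\[
 \pr\big(V\in O,\ F(V)=0,\ \nabla F(V)\ne0\big)=0 .
\]
If $O$ is connected and $F$ is real analytic and not identically zero, then
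$\pr(V\in O,\ F(V)=0)=0$.
\end{theorem}

In particular $V$ charges no hyperplane. Hence $R(A)$ is finite and has a
continuous distribution, which CHS had to assume. For $k=1$ the absence of atoms is
due to \citet{ov}. For Hermite processes, \citet{lnnt} prove that $V$ has a
density.

\subsection{The power envelope}

A \emph{test} is a sequence of measurable functions $\varphi_n:\R^n\to[0,1]$,
applied to $(r_k-\mu_0^*)_{k\le n}$. Its local power $\beta_n(c)$ is its rejection
probability when $\mu^*-\mu_0^*=ca_n/n$:
\[
 \beta_n(c)=\E\,\varphi_n\big((r_k-\mu^*+ca_n/n)_{k\le n}\big).
\]
In this situation $x_n/a_n$ converges in distribution in $\cX$ to $A+c\iota$, whose
law we denote by $P_c$.

Fix a probability measure $W$ on $\R\setminus\{0\}$, which weights the alternatives
of interest, and put $P_W=\int P_c\,W(\rmd c)$. Define
\begin{equation}\label{eq:envelope}
 \Pi(W)=\sup\Big\{\int\psi\,\rmd P_W:\ \psi:\cX\to[0,1]\text{ measurable},\
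 \int\psi\,\rmd P_0\le\alpha\Big\}.
\end{equation}
This is the best average power of an observer who knows $a_n$ and the law of $A$
and sees the whole limiting path. Point masses $W=\delta_c$ give the usual power
envelope. Let $\Pi^\circ(W)$ be the same supremum over \emph{scale invariant}
$\psi$, those with $\psi(\lambda x)=\psi(x)$ for all $\lambda>0$.

As always, a bound that holds in each model requires a condition that excludes
superefficiency. Call a test \emph{regular} in a given model if
$\limsup_n\E\,\varphi_n(\rho_n)\le\alpha$ for every sequence of random vectors
$\rho_n=(\rho_{n,k})_{k\le n}$ such that
\begin{enumerate}[(R1)]
\item the path of $\rho_n/a_n$ converges in distribution to $A$;
\item the law of $(\rho_{n,k}-\bar\rho_n)_{k\le n}$ is contiguous with respect to
 the law of $(r_k-\bar r_n)_{k\le n}$.
\end{enumerate}
Thus a regular test keeps its level under contiguous perturbations that preserve
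the null limit. This is the robustness requirement of \citet{muller}, weakened by
(R2) so as to allow tests that learn the limit law from the data.

\begin{theorem}\label{thm:bound}
Let Assumption~\ref{as:limit} hold. The inequality
\[
 \limsup_{n\to\infty}\int\beta_n(c)\,W(\rmd c)\le\Pi(W)
\]
holds for every regular test. In the model $r_k=\mu^*+A(k)-A(k-1)$, $a_n=n^\gamma$,
it holds for every test with $\limsup_n\beta_n(0)\le\alpha$.
\end{theorem}

\section{Subsampling}
\label{sec:sub}

For $m\ge2$ let $\T_m=\{j/k:1\le j\le k\le m\}$, and put
$d(x)=\{x(1/2)^2+x(1)^2\}^{1/2}$. Let $\cF_m$ be the space of functions on
$\{d>0\}$ that are polynomials of degree at most $m$ in the variables
\begin{equation}\label{eq:features}
 \arctan\{x(u)/d(x)\},\qquad u\in\T_m .
\end{equation}
We extend them by $0$ on $\{d=0\}$. The spaces $\cF_m$ are finite dimensional and
increasing, and their elements are bounded and scale invariant. Let $\tau(z)=z$ for
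a one-sided test and $\tau(z)=|z|$ for a two-sided test. The test of order $m$ is
computed in three steps.

\begin{enumerate}
\item For $1\le t\le n'=n-b+1$, let $x_{n,t}$ be the path of the centered block
 $(r_k-\bar r_n)_{t\le k<t+b}$. Let $\hat a_b$ be the scale of the empirical
 distribution of the numbers $x_{n,t}(1)$, or $1$ if that scale is zero. Put
 $z_t=x_{n,t}/\hat a_b$.
\item Let $\hat f$ minimize over $f\in\cF_m$ the criterion
 \begin{equation}\label{eq:ls}
  \frac1{n'}\sum_{t=1}^{n'}\Big[f(z_t)^2+\int\{1-f(z_t+c\iota)\}^2\,W(\rmd c)\Big].
 \end{equation}
 If the minimizer is not unique, take the shortest coefficient vector in a fixed
 basis of $\cF_m$.
\item Put $\hat S=\hat f+\tau(R)/m$, and let
 \[
  \hat D(z)=\frac1{n'}\sum_{t=1}^{n'}1\{\hat S(z_t)\le z\},\qquad
  \hat q=\inf\{z:\hat D(z)\ge1-\alpha\}.
 \]
 Reject $H_0$ when $\hat S(x_n)>\hat q$.
\end{enumerate}

The test is not randomized and uses no knowledge of $\gamma$, $a_n$ or $A$. Step 2
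is a linear least squares problem. Since $\hat f$ and $\hat q$ do not depend on
$\mu_0^*$, one fit also yields a confidence set. Write $\beta_{n,m}$ for the local
power of the test of order $m$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:limit} and~\ref{as:block} hold.
\begin{enumerate}[(i)]
\item For each $m\ge2$ the subsampling estimator is consistent: under $H_0$,
 \[
  \sup_{z\in\R}|\hat D(z)-\pr(\hat S(x_n)\le z)|\plim0 .
 \]
 Moreover $\beta_{n,m}(0)\to\alpha$, and the test is regular.
\item For each $m\ge2$, $\beta_{n,m}(c_n)\to1$ whenever $\tau(c_n)\to+\infty$. In
 particular the power tends to one at fixed alternatives.
\item Under Assumption~\ref{as:block}(a),
 \begin{equation}\label{eq:efficient}
  \lim_{m\to\infty}\limsup_{n\to\infty}
  \Big|\int\beta_{n,m}(c)\,W(\rmd c)-\Pi(W)\Big|=0 .
 \end{equation}
 Under Assumption~\ref{as:block}(b), the same holds with $\Pi^\circ(W)$ in place of
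 $\Pi(W)$.
\end{enumerate}
\end{theorem}

When the normalization is a pure power, as in CHS, a small modification reaches
$\Pi(W)$ in case (b) as well. It extrapolates the scale from two block sizes, in
the manner of \citet{hjl} and \citet{bpr}.

\begin{proposition}\label{prop:power}
Let Assumptions~\ref{as:limit} and~\ref{as:block} hold, with $a_n\sim Cn^\gamma$
and $\log n=O(\log b)$. Put $b'=[\sqrt b]$ and
\[
 \tilde a_n=\hat a_b\,(\hat a_b/\hat a_{b'})^{\log(n/b)/\log(b/b')}.
\]
Replace $d(x)$ by $1$ in the definition of $\cF_m$, and reject when
$\hat S(x_n/\tilde a_n)>\hat q$. Then (i), (ii) and \eqref{eq:efficient} hold for
this statistic, in both cases of Assumption~\ref{as:block}.
\end{proposition}

Together with Theorem~\ref{thm:bound}, these results identify $\Pi(W)$ as the exact
supremum of the limiting average power of regular tests, and one family of tests
approaches it in all the models. By a diagonal argument, each model has a sequence
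$m_n\to\infty$ for which the size tends to $\alpha$ and the supremum is attained.
Such a sequence cannot be chosen once for all models, even from the data. For
stable limits the envelope is $1$, by Proposition~\ref{prop:examples} below, and we
have the following.

\begin{theorem}\label{thm:impossible}
Let $A$ be a nonzero $\kappa$-stable L\'evy process with mean zero, $1<\kappa<2$,
and let $c\ne0$. No test satisfies both $\limsup_n\beta_n(0)\le\alpha$ and
$\limsup_n\beta_n(c)=1$ for all i.i.d.\ returns that obey
Assumption~\ref{as:limit} with this $A$ and $a_n=n^{1/\kappa}$.
\end{theorem}

\section{Examples}
\label{sec:examples}

CHS consider ACD durations, LMSD durations, superpositions and Cox processes. In
each case the limit $A_i$ is a Brownian motion, a fractional Brownian motion or a
stable L\'evy process. The limit of the log price is therefore of the form
\begin{equation}\label{eq:examples}
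 A=\sigma B_\gamma+L,\qquad\sigma\ge0,\quad1/2\le\gamma<1 .
\end{equation}
Here $B_\gamma$ is a standard fractional Brownian motion and $L$ is an independent
$(1/\gamma)$-stable L\'evy process with mean zero. Either term may be absent, and
we take $L=0$ if $\gamma=1/2$. The increments of the two terms form independent
mixing sequences, so Assumption~\ref{as:block}(a) holds. Theorem~\ref{thm:main}
thus applies to any stationary returns with such a limit, for all $b\to\infty$ with
$b/n\to0$.

Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$,
and
\[
 I_\gamma=\frac{\Gamma(3/2-\gamma)}{2\gamma\,\Gamma(\gamma+1/2)\,\Gamma(3-2\gamma)} .
\]

\begin{proposition}\label{prop:examples}
Let Assumptions~\ref{as:limit} and~\ref{as:block} hold with $A$ as in
\eqref{eq:examples}.
\begin{enumerate}[(i)]
\item Let $\sigma>0$ and $v=I_\gamma^{1/2}/\sigma$. If $W$ is carried by
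 $(0,\infty)$, then for every $c\in\R$,
 \[
  \lim_{m\to\infty}\limsup_{n\to\infty}|\beta_{n,m}(c)-\Phi(vc-z_\alpha)|=0,
 \]
 and $\Phi(vc-z_\alpha)=\Pi(\delta_c)$ for every $c>0$. If $W$ is symmetric, the
 limit is instead $\Phi(vc-z_{\alpha/2})+\Phi(-vc-z_{\alpha/2})$.
\item If $\sigma=0$, then $\Pi(W)=1$ for every $W$. In particular
 $\lim_m\liminf_n\beta_{n,m}(c)=1$ whenever $W(\{c\})>0$.
\end{enumerate}
\end{proposition}

\subsection{Gaussian limits}

Let $L=0$, so that $\sigma=1$. Whatever one-sided weight $W$ is used, the tests
approach the envelope at all $c>0$ simultaneously.

For comparison, $A(1)$ and $A(1)-2A(1/2)$ are independent, so the one-sided test of
CHS has limiting power $\pr(Z+c>\cot(\pi\alpha)|Z'|)$, with $Z,Z'$ independent
standard normal variables. Its type II error is at least
$2\Phi(-c\sin\pi\alpha)-\Phi(-c)$. At level $0.05$ it therefore needs $c>10.5$ to
reach power $0.9$. The envelope is at least $\Phi(c-z_\alpha)$, the power of the
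test based on $x(1)$, and so exceeds $0.9$ at $c=2.93$. When $a_n\sim Cn^\gamma$, a
given drift corresponds to $c$ proportional to $n^{1-\gamma}$. In terms of sample
size, the asymptotic gain is thus a factor of more than $12$ for $\gamma=1/2$ and
more than $160$ for $\gamma=3/4$.

\subsection{Stable limits}

Let $\sigma=0$. A level $\alpha$ test that compares $\bar r_n$ with a critical value
has limiting power close to $\alpha$ for small $c$, even if $a_n$ and the law of $A$
are known. Given any $c\ne0$ and $\epsilon>0$, our test with $W=\delta_c$ and $m$
large has asymptotic power above $1-\epsilon$ at $c$. The same test remains
correctly sized in every other model satisfying our assumptions. When both terms of
\eqref{eq:examples} are present, part (i) shows that the stable term costs no power
in the limit.

\section{Discussion: Long Memory versus Heavy Tails}
\label{sec:discussion}

Long memory and heavy tails in durations can slow the average return to the same
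rate, but they limit inference in different ways. A fractional Brownian component
imposes a finite information bound. A stable component does not, because in the
limit it can be reconstructed from the jumps of the path and subtracted. What
remains of the difficulty is the rate. By Theorem~\ref{thm:impossible}, no
translation equivariant estimator has error $o_P(a_n/n)$ in all models with a given
stable limit, since it would yield a test with limiting size $0$ and power $1$.

Our results are pointwise in the model and do not address finite samples. The order
$m$ needed for a given accuracy depends on $A$, and we give no rate for it. The
optimality is that of Theorem~\ref{thm:bound}; a test that relies on a correct
parametric model for the durations need not be regular and may do better.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
We linearize the relation $F(V)=0$ and then eliminate all the time points but one
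by repeated differencing, a device familiar from the proof of the
Darmois--Skitovich theorem.

Fix $l\in\{1,\dots,k\}$ and let $\mathcal Z=\{z\in O:F(z)=0,\ \partial_lF(z)\ne0\}$.
It suffices to show that $p_0=\pr(V\in\mathcal Z)$ is zero. For $s\ge0$ and $h>0$,
the vector
\[
 V(s,h)=h^{-\gamma}\big(A(s+t_ih)-A(s)\big)_{1\le i\le k}
\]
has the law of $V$. Put $V_0=V(1,1)$, $\Omega_0=\{V_0\in\mathcal Z\}$ and $t_0=0$.
For $w=(w',w'')\in\R^2$, small $\epsilon>0$ and $0\le i\le k$, define
\begin{gather*}
 V_\epsilon(w)=V(1+\epsilon w',1+\epsilon w''),\qquad \ell_i(w)=w'+t_iw'',\\
 Y_{i,\epsilon}(z)=\epsilon^{-\gamma}\{A(1+t_i+\epsilon z)-A(1+t_i)\}.
\end{gather*}
For fixed $z\in\R$, $|Y_{i,\epsilon}(z)|$ has the law of $|A(|z|)|$. Since
$(1+\epsilon w'')^{-\gamma}=1+O(\epsilon)$ and $\gamma<1$, we obtain, as
$\epsilon\to0$,
\begin{equation}\label{eq:expand}
 \epsilon^{-\gamma}\{V_\epsilon(w)-V_0\}_i
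 =Y_{i,\epsilon}(\ell_i(w))-Y_{0,\epsilon}(\ell_0(w))+o_P(1)=O_P(1).
\end{equation}
For any bounded uniformly continuous $g$, equality of the laws gives
\[
 \E|1_{\mathcal Z}(V_\epsilon(w))-1_{\mathcal Z}(V_0)|
 \le2\,\E|1_{\mathcal Z}(V)-g(V)|+\E|g(V_\epsilon(w))-g(V_0)| .
\]
The last term tends to zero, and the one before it can be made arbitrarily small by
the choice of $g$. Hence
$\pr(\Omega_0\cap\{V_\epsilon(w)\notin\mathcal Z\})\to0$.

On $\Omega_0$ put $u_i=\partial_iF(V_0)$ for $i\ge1$, and $u_0=-\sum_{i\ge1}u_i$.
Since $F$ vanishes on $\mathcal Z$, a first-order expansion at $V_0$ and
\eqref{eq:expand} give, for every fixed $w$,
\begin{equation}\label{eq:linear}
 1_{\Omega_0}\sum_{i=0}^ku_i\,Y_{i,\epsilon}(\ell_i(w))\plim0 .
\end{equation}
For $i\in K=\{0,\dots,k\}\setminus\{l\}$ let $w_i=(-t_i,1)/(t_l-t_i)$, so that
$\ell_i(w_i)=0$ and $\ell_l(w_i)=1$. Fix an integer $j\ge0$. For each $J\subset K$,
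apply \eqref{eq:linear} at $w=(j,0)+\sum_{i\in J}w_i$, multiply by $(-1)^{k-|J|}$,
and sum over $J$. The terms with index $i\ne l$ cancel in pairs, because adding $i$
to $J$ does not change $\ell_i(w)$. Also $\ell_l(w)=j+|J|$. As $u_l\ne0$ on
$\Omega_0$, we are left with
\[
 1_{\Omega_0}\,\Delta^kY_{l,\epsilon}(j)\plim0,
\]
where $\Delta$ is the forward difference with step $1$.

On $[0,\infty)$ the process $Y_{l,\epsilon}$ has the law of $A$. Therefore
$\pr(\max_{0\le j\le j_0}|\Delta^kA(j)|\le\delta)\ge p_0$ for all $j_0$ and
$\delta>0$. So with probability at least $p_0$, $\Delta^kA(j)=0$ for all $j\ge0$,
that is, $j\mapsto A(j)$ is a polynomial. By self-similarity $A(j)/j\to0$ in
probability, and hence almost surely along a subsequence. The polynomial is then
constant and equal to $A(0)=0$. Now \eqref{eq:nonzero} gives $p_0=0$.

Finally let $F$ be analytic and not identically zero on a connected set $O$. At any
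zero of $F$, some partial derivative of positive order does not vanish. Taking one
of least order shows that the zero lies in one of the countably many sets
$\{G=0,\ \nabla G\ne0\}$, where $G$ is $F$ or one of its partial derivatives of any
order. Each of these sets is null by the first part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
In both cases we construct measurable $\psi_n:\cX\to[0,1]$ with
\begin{equation}\label{eq:match}
 \int\psi_n\,\rmd P_W=\int\beta_n\,\rmd W,\qquad
 \limsup_n\int\psi_n\,\rmd P_0\le\alpha .
\end{equation}
This suffices, since multiplying $\psi_n$ by a constant tending to $1$ makes it
admissible in \eqref{eq:envelope}. In the model $r_k=\mu^*+A(k)-A(k-1)$,
self-similarity shows that we may take
\[
 \psi_n(x)=\varphi_n\big((n^\gamma\{x(k/n)-x((k-1)/n)\})_{k\le n}\big),\qquad x(0)=0 .
\]

Now let the test be regular. By Skorokhod's theorem, realize the $X_n$ and $A$ on
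one probability space with $X_n\to A$ almost surely in $\cX$. By sampling from the
conditional law given $X_n$, adjoin for each $n$ a copy $(r_{n,k})_{k\le n}$ of
$(r_k)_{k\le n}$ whose centered and normalized path is $X_n$. Let $C$ have law $W$
and let $\xi$ be uniform on $\{0,1\}$, independently of each other and of the rest.
Put
\[
 \rho_{n,k}=r_{n,k}-\mu^*+\xi Ca_n/n,\qquad X=A+\xi C\iota .
\]
The path of $\rho_n/a_n$ converges almost surely to $X$.

Write the Lebesgue decomposition $P_0=gP_W+1_{\mathcal N}P_0$, where
$P_W(\mathcal N)=0$. Let $\pr'$ be the probability measure with density
\[
 G=2\xi\,g(X)+2(1-\xi)1_{\mathcal N}(X).
\]
Under $\pr'$ the law of $X$ is $P_0$. Because $\pr'\ll\pr$, the almost sure
convergence persists, which gives (R1). The centered vector of $\rho_n$ is that of
$(r_{n,k})_{k\le n}$, so $\pr'\ll\pr$ also gives (R2). Regularity yields
$\limsup_n\E[G\varphi_n(\rho_n)]\le\alpha$. Define
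\[
 \psi_n(x)=1_{\mathcal N^c}(x)\,\E[\varphi_n(\rho_n)\mid X=x,\ \xi=1].
\]
Then $\int\psi_n\,\rmd P_W=\int\beta_n\,\rmd W$, and
\[
 \int\psi_n\,\rmd P_0=\int\psi_ng\,\rmd P_W
 =\E[2\xi g(X)\varphi_n(\rho_n)]\le\E[G\varphi_n(\rho_n)] .
\]
This proves \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemmas~\ref{lem:blocks} and~\ref{lem:scale}, proved at the end of this
section. Put $Q=P_0+P_W$. By Theorem~\ref{thm:surface}, every $P_c$, and hence $Q$,
is carried by the set where $x(1)\ne0$ and $x(1)\ne2x(1/2)$. Let $\cI$ be the
$\sigma$-field on $\{d>0\}$ generated by $x\mapsto x/d(x)$. A measurable function on
this set is $\cI$-measurable exactly when it is scale invariant. Let $p$ be the
density of $P_W$ with respect to $Q$ on $\cI$, with $0\le p\le1$. Let $f_m$ be the
orthogonal projection of $p$ on $\cF_m$ in $L^2(Q)$, and put
\[
 S_m=f_m+\tau(R)/m .
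\]
In Steps 1 to 4, $m$ is fixed and paths are restricted to $\T_m$.

\emph{Step 1: the least squares fit.} Let $e$ be the column vector of basis
functions of $\cF_m$. A nonzero $f\in\cF_m$ is analytic on the connected open set
$\{d>0\}\subset\R^{\T_m}$, so $\int f^2\,\rmd P_0>0$ by Theorem~\ref{thm:surface}.
The matrix $\int ee^\top\rmd Q$ is therefore invertible, and $f_m$ has coefficient
vector
\[
 \Big(\int ee^\top\rmd Q\Big)^{-1}\int e\,p\,\rmd Q
 =\Big(\int ee^\top\rmd(P_0+P_W)\Big)^{-1}\int e\,\rmd P_W .
\]
Let $\hat P_0$ be the empirical law of the $z_t$, and let $\hat P_W$ be its
convolution with the law of $C\iota$, where $C$ has law $W$. The normal equations
for \eqref{eq:ls} give the last expression with $\hat P_0,\hat P_W$ in place of
$P_0,P_W$, whenever the matrix is invertible. By Lemma~\ref{lem:blocks},
$\hat P_0\to P_0$ weakly in probability, and so $\hat P_W\to P_W$ in the same
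sense. Since $e$ is bounded and $Q$-almost everywhere continuous, the coefficients
converge, and
\begin{equation}\label{eq:fit}
 \sup_x|\hat f(x)-f_m(x)|\plim0 .
\end{equation}

\emph{Step 2: absence of atoms.} The signs of $x(1)$ and $x(1)-2x(1/2)$ define four
open convex cones. On each of them $S_m$ is analytic. It is also unbounded there,
because $f_m$ is bounded and $R$ is not, so it is not constant. Apply
Theorem~\ref{thm:surface} to $x\mapsto S_m(x+c\iota)-z$ on the translated cones. It
follows that $S_m$ has a continuous distribution under every $P_c$. Let $D_m$ be
its distribution function under $P_0$, and write
$[q_m^-,q_m^+]=\{z:D_m(z)=1-\alpha\}$.

\emph{Step 3: proof of (i).} The continuous mapping theorem and P\'olya's theorem
give $\sup_z|\hat P_0(S_m\le z)-D_m(z)|\plim0$. By \eqref{eq:fit} and the uniform
continuity of $D_m$, also $\sup_z|\hat D(z)-D_m(z)|\plim0$. Consequently
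\begin{equation}\label{eq:quantile}
 \pr(q_m^--\epsilon\le\hat q\le q_m^++\epsilon)\to1\quad\text{for all }\epsilon>0 .
\end{equation}
If $\mu^*-\mu_0^*=ca_n/n$, then $\hat S(x_n)=\hat S(x_n/a_n)$ converges in
distribution to $S_m(A+c\iota)$. For $c=0$ this proves the consistency of $\hat D$.
For any $c$, \eqref{eq:quantile} and Step 2 give
\begin{equation}\label{eq:sandwich}
 P_c(S_m>q_m^+)\le\liminf_n\beta_{n,m}(c)\le\limsup_n\beta_{n,m}(c)\le P_c(S_m>q_m^-).
\end{equation}
Both bounds equal $\alpha$ when $c=0$.

The quantities $\hat f$ and $\hat q$ depend only on the centered observations. So
\eqref{eq:fit} and \eqref{eq:quantile} remain true for data satisfying (R2). If
(R1) also holds, the same argument shows that the rejection probability tends to
$\alpha$. Thus the test is regular.

\emph{Step 4: proof of (ii).} If $\mu^*-\mu_0^*=c_na_n/n$, then
\[
 R(x_n)=\frac{X_n(1)+c_n}{|X_n(1)-2X_n(1/2)+c_n(n-2[n/2])/n|}.
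\]
When $\tau(c_n)\to+\infty$, the denominator is $o_P(|c_n|)$, and so
$\tau(R(x_n))\plim+\infty$. By \eqref{eq:fit} and \eqref{eq:quantile},
$\hat f(x_n)$ and $\hat q$ are $O_P(1)$. Hence the power tends to one. Fixed
alternatives are covered because $n/a_n\to\infty$.

\emph{Step 5: proof of (iii).} The variables \eqref{eq:features}, for $u\in\T$,
generate $\cI$ and take values in the compact metrizable space $[-\pi/2,\pi/2]^\T$.
By the Stone--Weierstrass theorem, $\bigcup_m\cF_m$ is dense in $L^2(\cI,Q)$. Thus
$f_m\to p$ in $L^2(Q)$. Since $R$ is finite $Q$-almost everywhere, $S_m\to p$ in
$Q$-measure.

Let $q$ be either $q_m^-$ or $q_m^+$, and put $\psi_m=1\{S_m>q\}$. This test is
scale invariant and has size $\alpha$, so $\int\psi_m\,\rmd P_W\le\Pi^\circ(W)$.
Next,
\[
 P_0(p>1-\alpha/4)=\int_{\{p>1-\alpha/4\}}(1-p)\,\rmd Q\le\alpha/2 .
\]
Hence for large $m$ we have $P_0(S_m>1-\alpha/8)<\alpha<P_0(S_m>-1)$, and therefore
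$-1\le q\le1-\alpha/8$.

Let $\psi$ be any scale invariant test of size exactly $\alpha$. Such tests suffice
to compute $\Pi^\circ(W)$, since a test of smaller size can be mixed with the
constant $1$. As $\psi-\psi_m$ is $\cI$-measurable and has $P_0$-integral zero,
\[
 (1-q)\int(\psi-\psi_m)\,\rmd P_W=\int(\psi-\psi_m)(p-q)\,\rmd Q .
\]
Now $(\psi-\psi_m)(S_m-q)\le0$, $|p-q|\le2$, and $Q$ has total mass $2$. So for any
$\epsilon>0$ the right side is at most $2\epsilon+2Q(|S_m-p|>\epsilon)$. Taking the
supremum over $\psi$, we obtain for large $m$
\begin{equation}\label{eq:regret}
 0\le\Pi^\circ(W)-P_W(S_m>q_m^\pm)
 \le\frac{16}{\alpha}\big\{\epsilon+Q(|S_m-p|>\epsilon)\big\}.
\end{equation}
Thus $P_W(S_m>q_m^\pm)\to\Pi^\circ(W)$. Integrating \eqref{eq:sandwich} and using
Fatou's lemma on both sides proves \eqref{eq:efficient} with $\Pi^\circ(W)$ in place
of $\Pi(W)$. In case (a) the two are equal by Lemma~\ref{lem:scale}.
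\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Since $b'/a_{b'}=o(b/a_b)$, the block size $b'$ also satisfies
Assumption~\ref{as:block}. By Lemma~\ref{lem:blocks}, $\hat a_b/a_b\plim1$ and
$\hat a_b/\hat a_{b'}=(b/b')^\gamma(1+o_P(1))$. The exponent in the definition of
$\tilde a_n$ is bounded, so $\tilde a_n/a_n\plim1$. This remains true under (R2),
because $\tilde a_n$ depends only on the centered observations. Hence
$x_n/\tilde a_n$ has the same limit as $x_n/a_n$, which replaces the use of scale
invariance in Step 3. The variables $\arctan x(u)$, $u\in\T$, are bounded and
analytic and generate the Borel $\sigma$-field of $\cX$. The preceding proof now
applies with this $\sigma$-field as $\cI$, and in Step 5 $\psi$ ranges over all
tests of size $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Put $\gamma=1/\kappa$ and let $\nu$ be the L\'evy measure of $A$. Changing the signs
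of the returns and of $c$ if necessary, we may assume that $\nu$ has density
$Cx^{-1-\kappa}$ on $(0,\infty)$, with $C>0$. Let $\mathcal H$ be the set of
measurable $h:\R\to[-1/2,1/2]$ that vanish on $(-\infty,1]$ and tend to $0$ at
$+\infty$. For $h\in\mathcal H$, let $L_h$ be the L\'evy process with
\[
 \E e^{izL_h(1)}=\exp\int(e^{izx}-1-izx)(1+h(x))\,\nu(\rmd x).
\]
The process $n^{-\gamma}L_h(n\,\cdot)$ has the same form, with $h(n^\gamma x)$ in
place of $h(x)$. By dominated convergence, the returns $L_h(k)-L_h(k-1)$ satisfy
Assumption~\ref{as:limit} with limit $A$ and $\mu^*=0$. The characteristic functions
above are all bounded in modulus by the integrable function
$|\E e^{izA(1)}|^{1/2}$. By Fourier inversion and Scheff\'e's lemma, pointwise
convergence in $\mathcal H$ therefore implies convergence in total variation of the
law of any fixed number of returns.

Suppose that a test as in the statement exists, and write $\beta_n^h$ for its local
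power in model $h$. Since $\int_0^1x\,\nu(\rmd x)=\infty$, there are
$\delta_j\in(0,1)$ such that
\[
 2^{-j}\int_{\delta_j}^1x\,\nu(\rmd x)=|c|,\qquad j\ge1 .
\]
Put $\Lambda_j=\nu((\delta_j,1])$, $h_0=0$ and $n_0=1$. Given $h_{j-1}$ and
$n_{j-1}$, define
\[
 J_j=(\delta_jn_j^\gamma,n_j^\gamma],\qquad
 h_j=h_{j-1}-\operatorname{sgn}(c)\,2^{-j}1_{J_j},
\]
where the integer $n_j$ is chosen so that
\begin{enumerate}[(1)]
\item $\delta_jn_j^\gamma>n_{j-1}^\gamma$;
\item the laws of the first $n_{j-1}$ returns under $h_j$ and $h_{j-1}$ are within
 $2^{-j}$ in total variation;
\item $1-\beta_{n_j}^{h_{j-1}}(c)\le4^{-j}e^{-\Lambda_j}$.
\end{enumerate}
Conditions (1) and (2) hold for all large $n_j$, and (3) holds for infinitely many
$n_j$ by hypothesis. By (1), $h_{j-1}$ vanishes on $J_j$.

By scaling, $n_j\nu(J_j)=\Lambda_j$ and
$2^{-j}\int_{J_j}x\,\nu(\rmd x)=|c|n_j^{\gamma-1}$. Hence both $L_{h_j}(t)$ and
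$L_{h_{j-1}}(t)+cn_j^{\gamma-1}t$ can be represented as
\[
 L'(t)+K(t)-t\int_{J_j}x\,\nu(\rmd x)+cn_j^{\gamma-1}t .
\]
Here $L'$ is the compensated sum of the jumps with sizes outside $J_j$, and has the
same law in both cases. The process $K$ is an independent compound Poisson process
with jump law $\nu(\cdot\cap J_j)/\nu(J_j)$. On $[0,n_j]$ the two cases differ only
in the number of jumps of $K$, which is Poisson with mean
$(1-\operatorname{sgn}(c)2^{-j})\Lambda_j$ in the first case and $\Lambda_j$ in the
second. The likelihood ratio of these Poisson laws has second moment
$\exp(4^{-j}\Lambda_j)\le e^{\Lambda_j}$. The Cauchy--Schwarz inequality and (3)
give
\[
 1-\beta_{n_j}^{h_j}(0)\le
 \big\{e^{\Lambda_j}\big(1-\beta_{n_j}^{h_{j-1}}(c)\big)\big\}^{1/2}\le2^{-j}.
\]
The intervals $J_j$ are bounded and disjoint, so $h=\lim_jh_j$ belongs to
$\mathcal H$. By (2), the laws of the first $n_j$ returns under $h$ and $h_j$ are
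within $\sum_{i>j}2^{-i}=2^{-j}$. Thus $\beta_{n_j}^h(0)\ge1-2^{1-j}$, which
contradicts $\limsup_n\beta_n^h(0)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The restriction to $\T$ of a c\`adl\`ag path on $[0,1]$ determines its jumps, and
$A+c\iota$ has the same jumps as $L$. By the L\'evy--It\^o decomposition, $L(u)$ is
the almost sure limit, as $k\to\infty$, of the sum of its jumps of modulus above
$1/k$ up to time $u$, minus $u\int_{|x|>1/k}x\,\nu(\rmd x)$, where $\nu$ is its
L\'evy measure. So there is a measurable map $\mathcal L:\cX\to\cX$ such that, for
every $c$, $\mathcal L(A+c\iota)=L$ almost surely. If $\sigma=0$, the test
$1\{x(1)\ne\mathcal L(x)(1)\}$ has size $0$ and power $1$. Together with
\eqref{eq:efficient}, this proves (ii).

For (i) we use the Girsanov formula of \citet{nvv}, which for $\gamma=1/2$ is the
Cameron--Martin formula. It states that on $[0,1]$ the law of
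$B_\gamma+\vartheta\iota$ has density $\exp(\vartheta M-\vartheta^2I_\gamma/2)$ with
respect to the law of $B_\gamma$, where $M$ is a measurable function of the path and
$M(B_\gamma)$ is centered normal with variance $I_\gamma$. Put
$Z(x)=I_\gamma^{-1/2}M((x-\mathcal L(x))/\sigma)$. Then $Z$ is standard normal under
$P_0$, and the independence of $B_\gamma$ and $L$ gives
\[
 \frac{\rmd P_c}{\rmd P_0}=e^{vcZ-v^2c^2/2},\qquad
 \frac{\rmd P_W}{\rmd P_0}=g(Z),\qquad g(z)=\int e^{vcz-v^2c^2/2}\,W(\rmd c).
\]
If $W$ is carried by $(0,\infty)$, then $g$ is finite and strictly increasing. By
the Neyman--Pearson lemma, $\psi^*=1\{Z>z_\alpha\}$ attains $\Pi(W)$, and it also
attains $\Pi(\delta_c)$ for each $c>0$. Its power at $c$ is $\Phi(vc-z_\alpha)$.

Let $\psi_m=1\{S_m>q_m^\pm\}$, with either sign. By \eqref{eq:regret} and
Lemma~\ref{lem:scale},
\[
 \int|\psi^*-\psi_m|\,|g(Z)-g(z_\alpha)|\,\rmd P_0=\int(\psi^*-\psi_m)\,\rmd P_W\to0 .
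\]
Hence $\psi_m\to\psi^*$ in $P_0$-probability, and so in $P_c$-probability for every
$c$. The claim follows from \eqref{eq:sandwich}. If $W$ is symmetric, $g$ is even
and strictly increasing on $[0,\infty)$, and the same argument applies with
$\psi^*=1\{|Z|>z_{\alpha/2}\}$.
\end{proof}

It remains to prove the two lemmas. As in CHS, $\theta$-weak dependence means that
\begin{equation}\label{eq:theta}
 |\mathrm{cov}(f(r_{i_1},\dots,r_{i_u}),g(r_{j_1},\dots,r_{j_v}))|
 \le v\,\|f\|_\infty\,\mathrm{Lip}(g)\,\theta_k
\end{equation}
whenever $i_1<\dots<i_u$, $i_u+k\le j_1<\dots<j_v$, and $f,g$ are bounded and
Lipschitz for the $\ell^1$ norm.

\begin{lemma}\label{lem:blocks}
Under Assumptions~\ref{as:limit} and~\ref{as:block}, $\hat a_b/a_b\plim1$. For each
$m$, the empirical law of the $z_t$, restricted to $\T_m$, converges weakly in
probability to the law of $A$ restricted to $\T_m$.
\end{lemma}

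\begin{proof}
Let $h$ be bounded and Lipschitz on $\R^{\T_m}$. Let $H_t$ be its value at the path
of $((r_k-\mu^*)/a_b)_{t\le k<t+b}$, and let $\bar H$ be the average of
$H_1,\dots,H_{n'}$. The sequence $H_t$ is stationary and $\E H_1\to\E h(A)$. We first
show that $\bar H\plim\E h(A)$.

In case (a), fix an integer $K$. Replacing each $H_t$ by
$K^{-1}\sum_{i=0}^{K-1}H_{t+ib}$ changes $\bar H$ by at most
$2\|h\|_\infty Kb/n'$, which tends to zero. By stationarity and
Assumption~\ref{as:limit},
\begin{align*}
 \limsup_n\E|\bar H-\E h(A)|
 &\le\lim_n\E\Big|\frac1K\sum_{i=0}^{K-1}h\big(X_b(i+\cdot)-X_b(i)\big)-\E h(A)\Big|\\
 &=\E\Big|\frac1K\sum_{i=0}^{K-1}h\big(A(i+\cdot)-A(i)\big)-\E h(A)\Big| .
\end{align*}
The last expression tends to zero as $K\to\infty$, by the ergodic theorem.

In case (b), $H_t$ is a function of $b$ returns with Lipschitz constant $O(1/a_b)$.
By \eqref{eq:theta}, $\mathrm{cov}(H_s,H_t)=O(b\,\theta_{[\epsilon n]}/a_b)=o(1)$
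uniformly over $|t-s|\ge b+\epsilon n$. The other pairs $(s,t)$ make up a proportion
of at most $2\epsilon+o(1)$. Since $\epsilon$ is arbitrary,
$\mathrm{var}(\bar H)\to0$.

Centering at $\bar r_n$ instead of $\mu^*$ moves every coordinate of every
normalized block path by at most
\[
 \frac{b\,|\bar r_n-\mu^*|}{a_b}=\frac{a_n/n}{a_b/b}\,|X_n(1)| .
\]
This tends to zero in probability by Potter's bounds, as $a_n/n$ is regularly
varying with negative index. Letting $h$ range over a countable convergence
determining class, we find that the empirical law of the $x_{n,t}/a_b$ on $\T_m$
converges weakly in probability to that of $A$. Continuity of $s(\cdot)$ at the law
of $A(1)$ gives $\hat a_b/a_b\plim1$, and the statement about the $z_t$ follows.
\end{proof}

\begin{lemma}\label{lem:scale}
Under Assumption~\ref{as:limit}, if $A$ has ergodic increments, then
$\Pi^\circ(W)=\Pi(W)$.
\end{lemma}

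\begin{proof}
Let $s_k(x)$ be the scale of the empirical distribution of
$k^\gamma\{x(j/k)-x((j-1)/k)\}$, $1\le j\le k$, where $x(0)=0$. Under $P_c$ these
variables have the joint law of $A(j)-A(j-1)+ck^{\gamma-1}$, $1\le j\le k$. By the
ergodic theorem and the continuity of $s(\cdot)$, $s_k\to1$ in $P_c$-probability for
every $c$, and hence in $(P_0+P_W)$-measure. Choose a subsequence along which the
convergence holds almost everywhere, and let $s_\infty$ be the upper limit along it.
Then $s_\infty(\lambda x)=\lambda s_\infty(x)$ for all $\lambda>0$, and $s_\infty=1$
almost everywhere.

Given a test $\psi$, define $\psi'(x)=\psi(x/s_\infty(x))$ if
$0<s_\infty(x)<\infty$, and $\psi'(x)=0$ otherwise. Then $\psi'$ is scale invariant
and equals $\psi$ almost everywhere for $P_0+P_W$.
\end{proof}

\end{document}
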